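# On Splitting the Pre-training Data: Three Encoders Are Better Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard transfer pipeline spends all its unlabeled data on one encoder and then fits a linear probe. Tinati and Tu (2026) computed the limiting risk of this pipeline. We ask whether the data should be pooled in the first place. Split the same data into three shards, pre-train on each, and combine the three probes by an explicit rule that uses only their predictions and the labels. In every regular model where pre-training error contributes to the limiting risk, this strictly lowers that risk, at every ratio of unlabeled to labeled data. The gain is bounded below by a positive function of the error spectrum alone. With two shards no such guarantee is possible, even with fine-tuning. More generally, one extra shard recovers at least a ninth of the gain that any $K$-shard procedure can guarantee. We also find a sharp threshold for approaching the efficiency bound: the number of shards must exceed an effective dimension of the pre-training error.

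## 1 Introduction

Pre-trained models are usually released as checkpoints, without their training data. A downstream user therefore inherits the sampling error of pre-training but has little information about its direction.

Tinati and Tu (2026), henceforth [TT], quantified the cost of this error. With $m$ unlabeled and $n$ labeled samples and $m/n\to\alpha$, the scaled excess risk of a linear probe has a limit with mean
$$\sigma^2d_{\rm eff}+\operatorname{tr}\Gamma .$$
Here $d_{\rm eff}$ is the dimension of the representation, and $\Gamma\propto1/\alpha$ is the covariance of the pre-training error that the probe cannot absorb. Below a crossover value $\alpha_0$, training from scratch is better.

Their analysis also contains a less familiar mechanism. If the features lose rank at the population parameter, estimation noise activates new feature directions. Each costs $\sigma^2$ in variance, but removes a component of the pre-training error. This suggests a question: *can one create such directions on purpose, and how much are they worth?*

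Sharding creates them. Encoders trained on disjoint shards have the same population limit. Their average has the same first-order error as the pooled encoder, while their differences are independent draws from the law of that error.

**Our contribution.** We determine what $K$ such encoders can achieve, with the total amount of data fixed.

1. Three shards always improve on pooling when $\Gamma\ne0$, in any dimension (Theorem 5.1). Enough shards also beat training from scratch at every $\alpha$, so the crossover disappears.
2. Two shards admit no dimension-free improvement. For general $K$, we bound the gain that any procedure can guarantee, and match the bound within a constant using one more shard (Theorem 5.2 and Corollary 5.3).
3. The efficiency bound replaces $\operatorname{tr}\Gamma$ by $\sigma^2N$, where $N=\operatorname{tr}\Gamma(\Gamma+\sigma^2)^{-1}$. Our rule attains this within a factor $1+N/K+o(1)$ when $N/K$ is bounded away from $1$ from below. No procedure has a bounded factor over all models with $N<K$ (Theorem 5.4).

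## 2 Related Work

The closest work is [TT], whose setting we adopt. Njaradi et al. (2026) optimize the width of a single PCA encoder in a proportional limit. Zhang and Bottou (2023) show experimentally that concatenating separately trained encoders improves transfer. Their encoders share data and differ by random seed, whereas ours divide a fixed dataset. Our rule is a form of stacking (Wolpert, 1992; Breiman, 1996). That averaging shard estimators preserves first-order accuracy is well known (Zhang, Duchi and Wainwright, 2013).

Hu et al. (2022) derive and attain the efficiency bound for combining individual data with an external estimate. They assume that a consistent estimate of its covariance is available. With a fixed number of checkpoints no such estimate exists, and the dimension may be arbitrarily larger than $K$.

Our rule combines three existing ideas:

- Correcting an ensemble mean along ensemble differences is the ensemble Kalman update (Evensen, 1994).
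- Estimating eigenvectors on one sample and their variances on another is due to Abadir, Distaso and Žikeš (2014) and Lam (2016). The oracle variances are those of Ledoit and Péché (2011).
- The scalar weights and their moment calculations follow the common-mean literature (Graybill and Deal, 1959; Brown and Cohen, 1974).

Ghane, Akhtiamov and Hassibi (2026) study learned linear denoisers in a proportional regime. To our knowledge, the dimension-free dominance over pooling, the lower bounds for arbitrary checkpoint procedures, and the threshold in $N/K$ are new.

## 3 Problem Formulation

The labeled sample consists of $n$ independent copies of $(X,Y)$, independent of the pre-training data, where
$$Y=f_\star(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=\sigma^2>0 .$$
As in [TT], a checkpoint modulo symmetry is a descriptor $\Omega$ on a finite-dimensional Riemannian manifold, with features $\phi(x,\Omega)\in\mathbb R^p$. Put $T_\Omega\theta=\langle\theta,\phi(\cdot,\Omega)\rangle$ and $\mathcal H_\Omega=\operatorname{Im}T_\Omega$. The target is $f_\star=T_{\Omega_\star}\theta_\star$, with $\theta_\star$ of minimum norm. Limits are taken as $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$ and $K$ fixed.

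**Notation.** Unmarked norms and inner products of functions are those of $L^2(\mu_{\rm down})$, where $\mu_{\rm down}$ is the law of $X$. A subscript $n$ denotes their empirical versions on the labeled sample. The projector onto $\mathcal H_{\Omega_\star}$ is $\Pi_\star$.

**Assumption 3.1.**

1. Pre-training on $m$ i.i.d. samples gives $\sqrt m\log_{\Omega_\star}\hat\Omega_m\rightsquigarrow\mathcal N(0,V)$.
2. The map $v\mapsto\phi(\cdot,\exp_{\Omega_\star}v)$ is differentiable at $0$ in $L^2$. In $L^4$, its value at $0$ has finite norm and its increment is $O(\|v\|)$.
3. $\dim\mathcal H_\Omega=d_{\rm eff}$ for all $\Omega$ near $\Omega_\star$.

These conditions follow from those of [TT] in their regular case $\mathcal B_0=\{0\}$, which covers all their examples. We call a model satisfying them an *instance*.

### 3.1 Error spectrum and limiting risk

Define
$$\mathcal L(v)=-(I-\Pi_\star)DT_{\Omega_\star}[v]\theta_\star,\qquad \Gamma=\alpha^{-1}\mathcal LV\mathcal L^*.$$
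The *spectrum* $\gamma=(\gamma_1,\dots,\gamma_q)$ lists the nonzero eigenvalues of $\Gamma$. The downstream-only baseline of [TT] has risk $\sigma^2d_{\rm base}$, where $d_{\rm base}=d_{\rm eff}+\operatorname{rank}\mathcal L\ge d_{\rm eff}+q$.

We measure a sequence of predictors by
$$\mathsf R(\hat f)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\min\{n\|\hat f-f_\star\|^2,M\}.$$
If the scaled loss converges in law, this is the mean of the limit. The pooled probe has $\mathsf R_{\rm pool}=\sigma^2d_{\rm eff}+\operatorname{tr}\Gamma$.

Set
$$h(t)=\frac{t^2}{t+\sigma^2},\qquad N=\sum_j\frac{\gamma_j}{\gamma_j+\sigma^2},\qquad\text{so that}\quad \operatorname{tr}\Gamma-\operatorname{tr}h(\Gamma)=\sigma^2N .$$
The value $\sigma^2(d_{\rm eff}+N)$ is the classical efficiency bound. Indeed, with Gaussian noise, fixed $\mu_{\rm down}$ and pre-training information $V^{-1}$, the Fisher information for a perturbation $b-\mathcal Lv$ of $f_\star$, with $b\in\mathcal H_{\Omega_\star}$, is
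$$\sigma^{-2}\big(\|b\|^2+\|\mathcal Lv\|^2\big)+\alpha\langle v,V^{-1}v\rangle .$$
Inverting it gives that value. We use this interpretation only as a benchmark.

### 3.2 Procedures and guarantees

Split the unlabeled data into $K$ disjoint shards of size $\lfloor m/K\rfloor$ and pre-train on each. A *$K$-shard procedure* is any possibly randomized rule that maps the $K$ checkpoints and the labeled sample to a predictor. It may know the architecture, the loss, $\mu_{\rm down}$, $\sigma^2$ and $\alpha$. It is not given $f_\star$, the unlabeled data, or their law. Arbitrary fine-tuning is therefore allowed.

For fixed $\sigma^2$ and $\alpha$, its *guaranteed gain* is
$$\Delta(\gamma)=\inf\{\mathsf R_{\rm pool}-\mathsf R(\hat f):\ \text{instances with spectrum }\gamma\}.$$
The infimum ranges over architectures of all dimensions.

> **Goal:** Determine which guaranteed gains are possible with $K$ shards.

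## 4 Sharding the Two-Stage Pipeline

Fix integers $s,\nu\ge1$ and let $K=1+s+\nu$. Fit a least-squares probe $\hat f_k$ on each encoder, using all $n$ labels each time. Form
$$\bar f=\frac1K\sum_k\hat f_k,\qquad c_l=\sqrt{\frac{n}{Kl(l+1)}}\,\big(\hat f_1+\dots+\hat f_l-l\hat f_{l+1}\big),\quad 1\le l<K .$$

The first $s$ contrasts choose directions. Let $(\mu_j,a_j)$ be orthonormal eigenpairs of the matrix $(\langle c_l,c_{l'}\rangle_n)_{l,l'\le s}$, in decreasing order. For $\mu_j>n^{-1/4}$, put $\hat u_j=\mu_j^{-1/2}\sum_{l\le s}a_{jl}c_l$.

The other $\nu$ contrasts choose weights:
$$\hat S_j=\sum_{l>s}\langle c_l,\hat u_j\rangle_n^2,\qquad \hat w_j=\frac{\hat S_j}{\hat S_j+(\nu+2)\|y-\bar f\|_n^2},$$
with $0/0=0$. The predictor is
$$\hat f_{s,\nu}=\bar f+\sum_j\hat w_j\,\langle y-\bar f,\hat u_j\rangle_n\,\hat u_j. \tag{4.1}$$

For three shards, this moves $\bar f$ along $\hat f_1-\hat f_2$. The step is damped according to how much the third probe disagrees with the others in that direction. Each probe is invariant under the representation symmetry [TT, Lemma 4.1], so the encoders need no alignment.

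**The limiting objects.** Let $g_0,g_1,\dots$ be independent $\mathcal N(0,\Gamma)$ vectors and $W=\sum_{l\le s}g_l\otimes g_l$. Almost surely $W$ has $\min(s,q)$ nonzero eigenvalues, all simple. Let $u_j$ be the corresponding unit eigenvectors and $P_s$ the projector onto their span. Define
$$t_j=\langle u_j,\Gamma u_j\rangle,\qquad \Psi_s(\gamma)=\mathbb E\sum_jh(t_j),\qquad \Psi_0=0,\quad P_0=0.$$
Then $\Psi_s(\gamma)>0$ whenever $s\ge1$ and $\Gamma\ne0$.

## 5 Main Results: The Value of $K$ Shards

### 5.1 Three shards improve on pooling

> **Theorem 5.1.** Under Assumption 3.1,
> $$n\|\hat f_{s,\nu}-f_\star\|^2\rightsquigarrow\sigma^2\chi^2_{d_{\rm eff}}+\Big\|g_0-\sum_jw_j\langle g_0+\sigma\xi,u_j\rangle u_j\Big\|^2 .$$
> Here $w_j=S_j/(S_j+(\nu+2)\sigma^2)$ and $S_j=\sum_{s<l<K}\langle g_l,u_j\rangle^2$. The vector $\xi$ is standard Gaussian on $\operatorname{Im}\mathcal L$, and $\chi^2_{d_{\rm eff}}$, $\xi$ and the $g_l$ are independent. Moreover,
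> $$\mathsf R(\hat f_{s,\nu})\le\mathsf R_{\rm pool}-\frac{\nu}{\nu+2}\Psi_s(\gamma). \tag{5.1}$$
> If $s\ge q\ge1$ and $\nu\ge10$, then also $\mathsf R(\hat f_{s,\nu})<\sigma^2d_{\rm base}$.

Taking $s=\nu=1$ gives the three-shard improvement. When $\Gamma\ne0$, taking $K=d_{\rm base}-d_{\rm eff}+11$ and $\nu=10$ beats both baselines of [TT] at every $\alpha$.

### 5.2 Limits on all procedures

> **Theorem 5.2.** The guaranteed gain of every $K$-shard procedure satisfies the following.
>
> (a) For every spectrum $\gamma$,
> $$\Delta(\gamma)\le\min\big\{3\Psi_{K-1}(\gamma),\ \mathbb E\operatorname{tr}\big(P_{K-1}h(\Gamma)\big)\big\}.$$
> (b) If $K\le2$ and $\Delta(\gamma)\ge0$ for all $\gamma$, then $\Delta(\gamma)=0$ for all $\gamma$.

Part (a) applies even to a procedure designed for one known spectrum. For $K=1$, it says that no fine-tuning method can guarantee a gain over the probe. Part (b) says that a two-shard procedure that guarantees a gain at one spectrum must be worse than pooling on some other instance.

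Combining (a) with (5.1) gives the following.

**Corollary 5.3.** For $K\ge2$, the rule $\hat f_{K-1,1}$ uses $K+1$ shards. At every spectrum, it guarantees at least one ninth of the gain guaranteed by any $K$-shard procedure.

By (b), the extra shard cannot be dropped when $K=2$. It requires no extra data.

### 5.3 The number of shards needed for efficiency

> **Theorem 5.4.**
>
> (a) For each $\rho\in(0,1)$ there are constants $C_\rho,K_\rho$ with the following property. If $K\ge K_\rho$, $\nu=\lfloor\sqrt K\rfloor$ and $s=K-1-\nu$, every instance with $N\le\rho K$ has
> $$\mathsf R(\hat f_{s,\nu})\le\sigma^2d_{\rm eff}+\sigma^2N\Big(1+\frac NK+\frac{C_\rho}{\sqrt K}\Big).$$
> (b) For every $K$-shard procedure and every $N\in(0,K)$, some instance with this value of $N$ has
> $$\mathsf R(\hat f)\ge\sigma^2d_{\rm eff}+\sigma^2N\cdot\frac{2}{1+\sqrt{1-N/K}} .$$
> Furthermore, $\mathsf R(\hat f)-\sigma^2d_{\rm eff}$ is unbounded over instances with $N<K$.

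For large $K$, the minimax ratio to $\sigma^2N$ over instances with $N\le\rho K$ thus lies between $2/(1+\sqrt{1-\rho})$ and $1+\rho$. Both bounds are $1+\Theta(\rho)$, and both tend to $2$ as $\rho\uparrow1$. At $\rho=1$ the ratio is infinite. Neither the number of parameters nor the size of $\|\Gamma\|$ enters.

## 6 Examples

### 6.1 One poorly estimated direction

If $q=1$, three shards give
$$\mathsf R(\hat f_{1,1})-\sigma^2d_{\rm eff}\le\sigma^2+\sigma\sqrt{3\pi\gamma_1/8},$$
compared with $\gamma_1$ for pooling. The improvement can therefore be by an arbitrarily large factor.

### 6.2 Linear spectral pre-training

Consider the spectral loss of [TT] with the single feature $\langle a,x\rangle$:
$$\ell(a)=-2\langle a,x\rangle\langle a,x^+\rangle+\langle a,x\rangle^2\langle a,x^-\rangle^2 .$$
Let $x,x^+\in\mathbb R^d$ be jointly Gaussian, each standard, with cross-covariance $\Lambda=\operatorname{diag}(\lambda_j)$, where $\lambda_j=1-j/d$. Let $x^-$ be an independent standard Gaussian. Downstream, take $X\sim\mathcal N(0,I_d)$, $f_\star(x)=x_1$ and $\sigma^2=1$.

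**Corollary 6.1.** At $\alpha=d$, the pooled probe has risk at least $3d/4$, and the downstream-only baseline has risk $d$. For all large $d$, the rule of Theorem 5.4 with $K=\lceil4\sqrt d\rceil$ has risk at most $3\sqrt d$.

## 7 Conclusion and Discussion

Pooling the pre-training data discards information about the direction of the resulting error. Three checkpoints retain enough of it for a uniform improvement, and a large multiple of $N$ checkpoints retain nearly all its value.

The results are first-order asymptotics in well-specified regular models, and prediction requires evaluating $K$ encoders. The lower bounds concern equal disjoint shards and worst cases over architectures. They do not exclude gains from fewer shards in a fixed model, for example when $V$ is a known function of the checkpoint. The exact minimax ratio for $0<\rho<1$ remains open.

## Appendix A. Proof of Theorem 5.1

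In all appendices we rescale the labels so that $\sigma=1$.

### A.1 Expansion of the probes

Choose $d_{\rm eff}$ linear combinations of the features, with coefficients in $(\ker T_{\Omega_\star})^\perp$, that are orthonormal at $\Omega_\star$. By Assumption 3.1, they span $\mathcal H_\Omega$ nearby. Using them changes no probe once their empirical Gram matrices are invertible, which holds with probability tending to one by (A.1) below. So assume $p=d_{\rm eff}$ and that $\phi_\star=\phi(\cdot,\Omega_\star)$ has orthonormal coordinates.

Let
$$v_k=\sqrt n\log_{\Omega_\star}\hat\Omega_k,\qquad \delta_k=\sqrt n\big(\phi(\cdot,\hat\Omega_k)-\phi_\star\big).$$
The $v_k$ are independent and converge in law to $\mathcal N(0,KV/\alpha)$. Also $\|\delta_k\|_{L^4}=O_P(1)$ and $\|\delta_k-D\phi[v_k]\|=o_P(1)$.

If functions $F,F'$ depend only on the pre-training data, then conditionally on those data,
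$$\mathbb E\|F\|_n^2=n\,\mathbb E\langle\varepsilon,F\rangle_n^2=\|F\|^2,\qquad \operatorname{Var}\langle F,F'\rangle_n\le\frac{\|F\|_{L^4}^2\|F'\|_{L^4}^2}{n}. \tag{A.1}$$
Call a function $r$ *negligible* if $\|r\|+\|r\|_n+\sqrt n|\langle\varepsilon,r\rangle_n|=o_P(1)$.

Since $y=\theta_\star^\top\phi(\cdot,\hat\Omega_k)+\varepsilon-n^{-1/2}\theta_\star^\top\delta_k$ on the sample, the normal equations and (A.1) give
$$\sqrt n(\hat\theta_k-\theta_\star)=\sqrt n\langle\phi_\star,\varepsilon\rangle_n-\langle\phi_\star,\theta_\star^\top\delta_k\rangle+o_P(1).$$
Therefore
$$\sqrt n(\hat f_k-f_\star)=\sqrt n(\hat\theta_k-\theta_\star)^\top\phi_\star+\hat\theta_k^\top\delta_k=\zeta_n-\mathcal L(v_k)+r_k, \tag{A.2}$$
where $\zeta_n=\sqrt n\langle\phi_\star,\varepsilon\rangle_n^\top\phi_\star$ and $r_k$ is negligible. The case $K=1$ gives the stated value of $\mathsf R_{\rm pool}$.

The middle expression in (A.2) is a combination of the coordinates of $\phi_\star$ and $\delta_k$ with $O_P(1)$ coefficients. Hence (A.1) also gives
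$$\langle c_l,c_{l'}\rangle_n-\langle c_l,c_{l'}\rangle=O_P(n^{-1/2}). \tag{A.3}$$

### A.2 Passage to the limit

Put
$$g_{0,n}=\frac1K\sum_k\mathcal L(v_k),\qquad g_{l,n}=-\frac{\mathcal L(v_1+\dots+v_l-lv_{l+1})}{\sqrt{Kl(l+1)}}.$$
The coefficient vectors are orthogonal, each of squared length $1/K$. Thus these variables converge jointly to independent $\mathcal N(0,\Gamma)$ vectors.

Let $\xi_n\in\operatorname{Im}\mathcal L$ represent the functional $F\mapsto\sqrt n\langle\varepsilon,F\rangle_n$ on $\operatorname{Im}\mathcal L$. This space is orthogonal to $\mathcal H_{\Omega_\star}$. By the central limit theorem, $(\zeta_n,\xi_n)$ converges to independent standard Gaussians on the two spaces, independent of the $g_l$.

By (A.2), up to negligible terms,
$$\sqrt n(\bar f-f_\star)=\zeta_n-g_{0,n},\qquad c_l=g_{l,n}.$$
It follows that $\|y-\bar f\|_n^2\to1$ in probability and
$$\sqrt n\langle y-\bar f,c_l\rangle_n=\langle g_{0,n}+\xi_n,g_{l,n}\rangle+o_P(1).$$

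Let $r=\min(s,q)$. The limiting Gram matrix has $r$ simple nonzero eigenvalues almost surely. The continuous mapping theorem therefore applies jointly to the first $r$ summands of (4.1), multiplied by $\sqrt n$.

Further summands occur only if $s>q$. For any such summand we have three bounds.

- The threshold $\mu_j>n^{-1/4}$ and (A.3) give $\|\hat u_j\|=1+o_P(1)$.
- We have $\sqrt n\langle y-\bar f,\hat u_j\rangle_n=O_P(1)$. Indeed, $\|\hat u_j\|_n=1$, and $\hat u_j$ lies in the label-independent space $\sum_k\mathcal H_{\hat\Omega_k}$. The projection of the noise vector onto the evaluations of this space has expected squared norm at most $Kp$.
- By Bessel's inequality, $\hat S_j\le\sum_{l>s}\big(\|c_l\|_n^2-\sum_{i\le r}\langle c_l,\hat u_i\rangle_n^2\big)$. This tends to zero in probability, because $P_s$ projects onto the whole range of $\Gamma$.

So these summands are $o_P(n^{-1/2})$ in $L^2$. This proves the limit law.

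### A.3 Risk of the limit

For any weights $w_j$ depending on $g_1,\dots,g_{K-1}$, averaging over $g_0$ and $\xi$ gives
$$\mathbb E_{g_0,\xi}\Big\|g_0-\sum_jw_j\langle g_0+\xi,u_j\rangle u_j\Big\|^2=\operatorname{tr}\Gamma-\sum_jh(t_j)+\sum_j(1+t_j)\Big(w_j-\frac{t_j}{1+t_j}\Big)^2. \tag{A.4}$$
Given $g_1,\dots,g_s$, our weight $w_j$ has the law of $t_jU/(1+t_jU)$, where $U=\chi^2_\nu/(\nu+2)$. Consequently,
$$\mathsf R(\hat f_{s,\nu})=\mathsf R_{\rm pool}-\Psi_s+\mathbb E\sum_je(t_j),\qquad e(t)=h(t)\,\mathbb E\frac{(U-1)^2}{(1+tU)^2}.$$

Bound $(1+tU)^2$ below by $1$, by $4tU$, and strictly by $t^2U^2$. The moments of $U$ give, respectively,
$$e(t)\le\frac{2h(t)}{\nu+2},\qquad e(t)\le\frac1{\nu-2}\cdot\frac t{1+t}\quad(\nu\ge3),\qquad e(t)<\frac1{1+t}\quad(\nu\ge10).$$
For the last, we used
$$\mathbb E(1-1/U)^2=1-\frac{(\nu+2)(\nu-10)}{(\nu-2)(\nu-4)} .$$

The first bound proves (5.1). Next, define the oracle risk
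$$\mathsf O_s:=\operatorname{tr}\Gamma-\Psi_s=\mathbb E\Big[\operatorname{tr}(I-P_s)\Gamma+\sum_j\frac{t_j}{1+t_j}\Big].$$
If $s\ge q$, the trace term vanishes, and the third bound gives $\mathsf R<d_{\rm eff}+q\le d_{\rm base}$. This completes the proof. ∎

The second bound gives an inequality needed in Appendix C:
$$\mathsf R(\hat f_{s,\nu})-d_{\rm eff}\le\Big(1+\frac1{\nu-2}\Big)\mathsf O_s\qquad(\nu\ge3). \tag{A.5}$$

## Appendix B. Proof of Theorem 5.2

### B.1 Reduction to a Gaussian problem

Let $\Gamma$ be a random positive semidefinite $D\times D$ matrix with $\mathbb E\operatorname{tr}\Gamma<\infty$. Given $\Gamma$, draw $g_0,\dots,g_{K-1}$ independently from $\mathcal N(0,\Gamma)$. With $\xi$ an independent standard Gaussian, put
$$G=(g_1,\dots,g_{K-1}),\qquad z=g_0+\xi,\qquad \hat g=\mathbb E[g_0\mid G,z].$$

**Lemma B.1.** Suppose a $K$-shard procedure has $\Delta(\operatorname{spec}\Gamma)\ge\kappa(\Gamma)$ almost surely, for a bounded measurable $\kappa$. Then $\mathbb E\kappa(\Gamma)\le\mathbb E\|\hat g\|^2$.

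*Proof.* Take $X=(X_0,X')\sim\mathcal N(0,I_{1+D})$, Gaussian noise, and the single feature $\phi(x,w)=x_0+\langle w,x'\rangle$. Pre-train with squared loss on samples from $\mathcal N(b,V)$, so that each checkpoint is a sample mean. Let $f_\star=\theta\phi(\cdot,b)$. Then
$$\|\mathcal Lv\|^2=\theta^2\Big(\|v\|^2-\frac{\langle b,v\rangle^2}{1+\|b\|^2}\Big).$$
Let $J$ be the inverse square root of this form restricted to $\operatorname{Im}\Gamma$, and set $V=\alpha J\Gamma J$. Since $\mathcal LJ$ is an isometry there, the instance has exactly the spectrum of $\Gamma$. Moreover, $J\to I$ as $(\theta,b)\to(1,0)$.

Draw $(\theta,b)$ uniformly from the ball of radius $\eta\le1/2$ about $(1,0)$, independently of $\Gamma$. By the reverse Fatou lemma,
$$\limsup_n\mathbb E\min\{n\|\hat f-f_\star\|^2,M\}\le1+\mathbb E\operatorname{tr}\Gamma-\mathbb E\kappa(\Gamma). \tag{B.1}$$
Projecting $\hat f$ onto linear functions only reduces its loss, so assume it is linear. Fix $M$. Each replacement below changes the expected truncated loss by an amount that vanishes as $n\to\infty$ and then $\eta\to0$.

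1. The labeled sample is determined by the design, the least-squares residuals, and the least-squares estimate $(\hat\theta,\hat\beta)$ of $(\theta,\theta b)$. The first two have a parameter-free law. Given them, the estimate is Gaussian with covariance $(I+o_P(1))/n$. Replace it by $(\theta,\theta b)+(\xi_0,\xi)/\sqrt n$, with independent standard Gaussian noise. The total variation error vanishes. The design and residuals are now mere randomization.

2. Replace the checkpoint covariance $V/\lfloor m/K\rfloor$ by $K\Gamma/n$. These matrices have the same range and their ratio there tends to the identity, so the total variation error vanishes. The checkpoints are then equivalent to their mean $\bar w=b-g_0/\sqrt n$ and their scaled contrasts $G$.

3. The data are now equivalent to $(\hat\theta,\bar w)$, $G$, and
$$\sqrt n(\hat\beta-\hat\theta\bar w)=\hat\theta g_0-\xi_0b+\xi .$$
Replace this last vector by $z$. Given all variables except $\xi$, this shifts the mean of a standard Gaussian by an amount vanishing in probability.

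4. Estimating $f_\star$ is equivalent to estimating
$$\sqrt n\big((\theta,\theta b)-(\hat\theta,\hat\theta\bar w)\big)=(-\xi_0,\ \hat\theta g_0-\xi_0b).$$
Replace this target by $(-\xi_0,g_0)$, using that the truncated loss is bounded and Lipschitz.

5. We have $(\hat\theta,\bar w)=(\theta,b)+(\xi_0,-g_0)/\sqrt n$. Translation of the prior density is continuous in $L^1$. Hence $(\hat\theta,\bar w)$ is asymptotically independent, in total variation, of $(\xi_0,g_0,G,z)$.

The right side of (B.1) is therefore at least
$$\mathbb E\inf_a\mathbb E\big[\min\{\|a-(-\xi_0,g_0)\|^2,M\}\mid G,z\big].$$
As $M\to\infty$, the inner infimum increases to the total conditional variance. Indeed, near-minimizers stay bounded, and Fatou's lemma applies along a convergent subsequence. By monotone convergence, the display tends to $1+\mathbb E\operatorname{tr}\Gamma-\mathbb E\|\hat g\|^2$. ∎

### B.2 Proof of part (a)

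Let $\Gamma$ be a Haar-random rotation of $\operatorname{diag}(\gamma,0)$ in $\mathbb R^D$. Put $s=K-1$ and $P=P_s$. By Lemma B.1, it suffices to bound $\mathbb E\|\hat g\|^2$ as $D\to\infty$.

The law of $(g_0,G)$ is invariant under $(g_0,G)\mapsto(Og_0,OGR)$, for $O\in O(D)$ and $R\in O(s)$. Averaging over these compact groups gives an equivariant version of the conditional law of $g_0$ given $G$. This version depends only on $W=GG^\top$ and is invariant under every orthogonal map commuting with $W$.

Reveal $a_j=|\langle g_0,u_j\rangle|$ and $a_0=\|(I-P)g_0\|$. By Jensen's inequality, this can only increase the second moment of each component of the posterior mean. Given $G$ and these values, the signs of the $\langle g_0,u_j\rangle$ are independent and uniform. Independently, $(I-P)g_0$ is uniform on a sphere of radius $a_0$ in $\mathbb R^{D'}$, where $D'=D-\min(s,q)$. The posterior given $z$ thus factorizes.

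**Outside the observed span.** Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^{D'}$. Then
$$\mathbb E\omega^{2i+2}=\frac{2i+1}{D'+2i}\,\mathbb E\omega^{2i}.$$
Comparing power series gives $\mathbb E\,\omega e^{u\omega}\le(u/D')\,\mathbb Ee^{u\omega}$ for $u\ge0$. So the posterior mean on the sphere has norm at most $a_0^2\|(I-P)z\|/D'$. Since $a_0\le\|g_0\|$, whose law does not depend on $D$,
$$\mathbb E\|(I-P)\hat g\|^2\le\frac{\mathbb E[a_0^4(a_0^2+D')]}{D'^2}\longrightarrow0. \tag{B.2}$$

**Inside the observed span.** For a uniform signal $\pm a$ observed as $x$ in unit Gaussian noise, the posterior mean is $a\tanh(ax)$. The density of $x$ relative to a standard normal $Z$ is $e^{-a^2/2}\cosh(ax)$. Hence
$$1-\mathbb E\tanh^2(ax)=e^{-a^2/2}\,\mathbb E\frac1{\cosh(aZ)}\ge\frac{e^{-a^2/2}}{\mathbb E\cosh(aZ)}=e^{-a^2}.$$
Given $(\Gamma,G)$, the variable $a_j^2$ has law $t_j\chi_1^2$. Therefore
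$$\mathbb E\langle\hat g,u_j\rangle^2\le\mathbb E\,a_j^2(1-e^{-a_j^2})=\mathbb E\,t_j\big(1-(1+2t_j)^{-3/2}\big)\le3\,\mathbb Eh(t_j).$$
The last inequality is equivalent to $(1-4t^2)\sqrt{1+2t}\le1+t$, which holds because $\sqrt{1+2t}\le1+t$. Summing over $j$ and using (B.2) gives $\Delta(\gamma)\le3\Psi_s(\gamma)$.

For the other bound, reveal $\Gamma$ instead. The posterior mean becomes $\Gamma(I+\Gamma)^{-1}z$, which has covariance $h(\Gamma)$ given $(\Gamma,G)$. Jensen's inequality gives $\mathbb E\|P\hat g\|^2\le\mathbb E\operatorname{tr}(Ph(\Gamma))$. Now use (B.2) again. ∎

### B.3 Proof of part (b)

The case $K=1$ and the empty spectrum follow from (a). Let $K=2$, fix a nonempty $\gamma$, and write $\Sigma=\sum_j\gamma_j$. The idea is that a single contrast cannot distinguish a few large eigenvalues from many small ones.

Fix $\delta<1/9$ and $D>q$. Use the following mixture prior.

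- With probability $\delta$, $\Gamma$ is a Haar rotation of $\operatorname{diag}(\gamma,0)$.
- Otherwise $\Gamma=(\tau/D)I_D$, where $\tau=\sum_j\gamma_jZ_j^2$ with independent standard normal $Z_j$.

Since $\Delta\ge0$, Lemma B.1 gives $\delta\Delta(\gamma)\le\mathbb E\|\hat g\|^2$.

Let $\mathbb P_1,\mathbb P_2$ be the laws of $(g_1,z)$ in the two cases. Let $\mathbb Q$ be the law of $(g_1,\xi)$ in the first. Convexity of relative entropy gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb Q)\le\Sigma/2 .$$

We also have $\|\mathbb P_2-\mathbb Q\|_{\rm TV}\to0$ as $D\to\infty$. In the second case, given $\tau$, the vector $z$ is independent of $g_1$ and has relative entropy at most $\tau^2/(4D)$ from a standard Gaussian. The vector $g_1$ is rotation invariant in both cases, with squared norm distributed as $\tau$ in the first and $\tau\chi^2_D/D$ in the second. These laws approach each other in total variation, because $\tau$ has a density and dilation is continuous in $L^1$.

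Let $\pi$ be the posterior probability of the first case. Since $(1-\delta)\mathbb E_2\pi\le\delta$, Markov's inequality gives $\mathbb Q(\pi>\sqrt\delta)\le3\sqrt\delta$ for large $D$. For any event $E$, data processing gives
$$\mathbb P_1(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb Q)+\log2 .$$
Thus, for large $D$,
$$\mathbb E_1\pi\le\epsilon(\delta):=\sqrt\delta+\frac{\Sigma/2+\log2}{\log(1/(3\sqrt\delta))}.$$

Write $\hat g=\pi\hat g_1+(1-\pi)\hat g_2$, where $\hat g_i$ is the posterior mean in case $i$. Then
$$\mathbb E\|\hat g\|^2\le2\delta\,\mathbb E_1[\pi\|\hat g_1\|^2]+2\,\mathbb E_2\|\hat g_2\|^2 .$$
By Cauchy–Schwarz and $\mathbb E_1\|\hat g_1\|^4\le\mathbb E_1\|g_0\|^4\le3\Sigma^2$, the first expectation on the right is at most $\Sigma\sqrt{3\epsilon(\delta)}$. Revealing $\tau$ bounds the second by $\mathbb E[Dh(\tau/D)]\le\mathbb E\tau^2/D$.

Letting $D\to\infty$ gives $\Delta(\gamma)\le2\Sigma\sqrt{3\epsilon(\delta)}$. Now let $\delta\to0$. ∎

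## Appendix C. Proof of Theorem 5.4

### C.1 The upper bound

By (A.5), part (a) follows from the next lemma, applied with $(1+\rho)/2$ in place of $\rho$. Here we use $s=K-O(\sqrt K)$.

**Lemma C.1.** Fix $\rho\in(0,1)$. For $s\ge s_\rho$ and $N\le\rho s$,
$$\mathsf O_s\le N+N^2/s+C_\rho N/\sqrt s .$$

*Proof.* We compare with a ridge filter. The identities below are finite-sample forms of the usual resolvent equations (see Dobriban and Wager, 2018). We need errors uniform over all spectra. Implied constants depend only on $\rho$.

Work in $\mathbb R^q$ with $\Gamma$ diagonal. Put $\lambda=s-N\ge(1-\rho)s$, and
$$Q=(W+\lambda I)^{-1},\qquad A=WQ,\qquad T_1=\operatorname{tr}A,\qquad T_2=\operatorname{tr}(A-A^2),$$
$$L=\operatorname{tr}\Gamma Q,\qquad L_2=\lambda\operatorname{tr}\Gamma Q^2\le L .$$
The filter $A$ has the form in (A.4), so
$$\mathsf O_s\le\mathbb E\|g_0-A(g_0+\xi)\|^2=\mathbb E[\lambda L_2+T_1-T_2]. \tag{C.1}$$

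**A moment bound.** We first show that $(\mathbb EL^2)^{1/2}=O(N/s)$, using the head–tail device of Halko, Martinsson and Tropp (2011).

Call index $i$ a head index if $\gamma_i/(1+\gamma_i)>\sqrt\rho$. There are $k\le N/\sqrt\rho\le\sqrt\rho\,s$ of them. The remaining block $\Gamma_2$ has trace $\beta\le N/(1-\sqrt\rho)$.

Write $G=(g_1,\dots,g_s)=\Gamma^{1/2}Z$, with head rows $Z_1$ and tail rows $Z_2$. We have
$$\lambda L=\min_M\big(\|\Gamma^{1/2}-GM\|_F^2+\lambda\|M\|_F^2\big).$$
Taking $M=(Z_1^+,0)$ gives
$$\lambda L\le\beta+\|\Gamma_2^{1/2}Z_2Z_1^+\|_F^2+\lambda\|Z_1^+\|_F^2 .$$
The variable $\|Z_1^+\|_F^2=\operatorname{tr}(Z_1Z_1^\top)^{-1}$ is a sum of $k$ variables with law $1/\chi^2_{s-k+1}$. Its root mean square is at most $k/(s-k-3)=O(N/s)$. Given $Z_1$, the middle term is a nonnegative Gaussian quadratic form with mean $\beta\|Z_1^+\|_F^2$. Its second moment is at most three times the square of that mean. The moment bound follows.

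By eigenvalue interlacing, deleting one $g_l$ changes $T_1$ or $T_2$ by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}T_i\le s$. With $\eta=N/\sqrt s$, every random variable $0\le L'\le L$ therefore satisfies
$$\mathbb EL'=O(N/s),\qquad \operatorname{Cov}(L',T_i)=O(\eta). \tag{C.2}$$

**The trace of the filter.** Let $0\preceq H\preceq I$ be fixed and diagonal, and put $L_H=\operatorname{tr}H\Gamma Q$. Gaussian integration by parts in $\sum_lg_l^\top HQg_l$ gives
$$\mathbb E\operatorname{tr}HA=\mathbb E[(s-T_1)L_H]-\mathbb E\operatorname{tr}(H\Gamma QA). \tag{C.3}$$
Both $L_H$ and the last trace lie in $[0,L]$.

Let $\tau=\mathbb ET_1$. Apply (C.2) and (C.3), first with the identity and then with $H=\Gamma(I+\Gamma)^{-1}$. For the latter choice, $\operatorname{tr}HA=N-\lambda\operatorname{tr}HQ$ and $\operatorname{tr}HQ+L_H=L$. We obtain
$$\tau=\lambda\mathbb EL+(N-\tau)\mathbb EL+O(\eta),\qquad N=\lambda\mathbb EL+(N-\tau)\mathbb EL_H+O(\eta).$$
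Subtracting gives $(N-\tau)(1+\mathbb EL-\mathbb EL_H)=O(\eta)$. Hence
$$\tau=N+O(\eta),\qquad \lambda\mathbb EL=N+O(\eta). \tag{C.4}$$

**The bias.** Identity (C.3) holds for every $\lambda>0$. Differentiate it in $\lambda$ with $H=I$; the derivatives are locally bounded, so this is justified. The result is
$$\mathbb E[(s-T_1)L_2]=\mathbb E[(1+L)T_2]+2\lambda\,\mathbb E\operatorname{tr}(\Gamma WQ^3).$$
The last term lies in $[0,2\mathbb EL]$. By (C.2), (C.4) and $T_2\le s$,
$$\lambda\mathbb EL_2=(1+N/\lambda)\,\mathbb ET_2+O(\eta).$$
Since $\operatorname{rank}A\le s$, we have $T_2\le T_1-T_1^2/s$. Thus
$$\mathbb ET_2\le\tau(1-\tau/s)=N\lambda/s+O(\eta).$$
Substitution into (C.1) gives $\mathsf O_s\le N+N^2/s+O(\eta)$. ∎

### C.2 The lower bound

Take $q\ge K$ eigenvalues equal to $\gamma_1=N/(q-N)$. Then $qh(\gamma_1)=N\gamma_1$. Theorem 5.2(a) shows that the supremum of $\mathsf R-d_{\rm eff}$ over instances with this spectrum is at least
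$$N+(q-K+1)h(\gamma_1)=N\Big(1+\frac{q-K+1}{q}\cdot\frac N{q-N}\Big).$$

Put $x=\sqrt{1-N/K}$ and choose $q=\lfloor K(1+x)\rfloor$. Then $q-K+1>Kx$, $q\le K(1+x)$ and $q-N\le Kx(1+x)$. The factor in parentheses strictly exceeds
$$1+\frac x{1+x}\cdot\frac{1-x^2}{x(1+x)}=\frac2{1+x}.$$
This proves the first claim of (b).

For the second, take $q=K$ and let $\gamma_1\to\infty$. Then $N<K$, while the lower bound is at least $h(\gamma_1)\to\infty$. ∎

## Appendix D. Proofs of Section 6

**One direction.** Here $w=\gamma_1Z^2/(\gamma_1Z^2+3)$ with $Z$ standard normal. Therefore
$$\mathsf R-d_{\rm eff}=\mathbb E[\gamma_1(1-w)^2+w^2]\le1+\frac{\gamma_1}{\sqrt{2\pi}}\int_{\mathbb R}\frac{dx}{(1+\gamma_1x^2/3)^2}=1+\sqrt{3\pi\gamma_1/8}.$$

**Proof of Corollary 6.1.** The population loss is $-2a^\top\Lambda a+\|a\|^4$, with minimizers $\pm\sqrt{\lambda_1}e_1$. The empirical loss is a quartic polynomial whose coefficients converge to those of this coercive function. Its minimizer is therefore consistent up to sign, and the usual sandwich limit applies.

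The population Hessian is diagonal and positive definite, with entry $4(\lambda_1-\lambda_j)$ for $j\ge2$. The corresponding score is $-2\sqrt{\lambda_1}(A_j-\lambda_1B_j)$, where
$$A_j=x_jx_1^++x_1x_j^+,\qquad B_j=x_1x_j(x_1^-)^2+x_1^2x_1^-x_j^- .$$
Gaussian moments give
$$\mathbb EA_j^2=2+2\lambda_1\lambda_j,\qquad \mathbb EA_jB_j=\lambda_1+\lambda_j,\qquad \mathbb EB_j^2=6 .$$
The score variance is thus $8\lambda_1(1+2\lambda_1^2)$. Distinct coordinates are uncorrelated by sign symmetry. Since $\theta_\star^2=1/\lambda_1$,
$$\gamma_j=\frac{1+2\lambda_1^2}{2\alpha(\lambda_1-\lambda_{j+1})^2},\qquad 1\le j<d .$$
(The eigengaps in this formula are absent from [TT, Corollary 6.3], whose derivation uses the ambient matrix Hessian. We do not use that corollary.)

At $\alpha=d$, we have $\gamma_j=cd/j^2$ with $c=\tfrac12+\lambda_1^2\in[\tfrac34,\tfrac32]$. Hence $\mathsf R_{\rm pool}\ge3d/4$, while $d_{\rm eff}=1$ and $d_{\rm base}=d$. Finally,
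$$N\le\int_0^\infty\frac{cd}{cd+x^2}\,dx=\frac\pi2\sqrt{cd}<1.93\sqrt d .$$
With $K=\lceil4\sqrt d\rceil$, we have $N/K<1/2$. Theorem 5.4(a) gives $\mathsf R\le1+1.93\sqrt d\,(3/2+o(1))$, which is at most $3\sqrt d$ for large $d$. ∎
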